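\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{chara}{Characterization}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\uu}{\underline{u}}
\newcommand{\BB}{\mathbb{B}}

\title{Laplace-transform tests for the L\'evy distribution\\ with arbitrary weights and unknown location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luki\'c and Milo\v sevi\'c tested fit to the L\'evy distribution with a weighted supremum of the difference of two $V$-empirical Laplace transforms. They found its null limit for one family of weights, known location and the maximum likelihood estimator of scale. We prove the limit theorem for every locally bounded weight, for supremum and integral norms, and with both parameters unknown. The scale estimator only needs an error of order $o_P(1/\log n)$, and $O_P(1/\log n)$ is not enough. A series test decides exactly when the limit is finite. The standardized supremum, which fails this test, is shown to have an explicit Gumbel limit. Limits under contiguous alternatives are also derived. Finally, we show that the original tests are inconsistent against a semistable law, and that a simple modification is consistent against every continuous alternative.

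\emph{\textbf{MSC Classification 2020}} 62G10, 62G20, 62E10, 60F17
\end{abstract}

\section{Introduction}\label{sec:1}

The L\'evy distribution with location $\mu\in\mathbb R$ and scale $\lambda>0$ is the one-sided stable law of index $1/2$. It has the density
\[
f(x;\lambda,\mu)=\sqrt{\frac{\lambda}{2\pi}}\,(x-\mu)^{-3/2}\exp\Big(-\frac{\lambda}{2(x-\mu)}\Big),\qquad x>\mu .
\]
Goodness-of-fit (GOF) tests for this law based on the empirical distribution function are studied in \cite{OR}. Bhati and Kattumannil \cite{BK} built a test on its stability property. Luki\'c and Milo\v sevi\'c \cite{LM} expressed the same property through $V$-empirical Laplace transforms, following the approach of \cite{MO,CMO}. Their main theorem gives the null limit of a supremum-type statistic when the weight is $e^{-as}s^{3/2}$ with $a\ge1$, the location is known, and the scale is estimated by maximum likelihood. They leave other estimators, unknown location and contiguous alternatives for further research.

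Later proposals include the tests of P\k{a}czek et al.\ \cite{PJPW}, which use quantile conditional moments and have a location-invariant version, and the test of Barabesi et al.\ \cite{Bar} for positive stable laws, which uses derivatives of the Laplace transform at one data-driven point. These statistics compare finitely many sample characteristics. We know of no later extension of the limit theorem of \cite{LM}.

Our main goal is to remove all three restrictions from that theorem. We show that the statistic converges to the corresponding Gaussian functional whatever the locally bounded weight is, and we determine the weights for which this functional is finite. Our condition on the scale estimator is of the best possible order. We also treat the standardized statistic, contiguous alternatives and consistency.

For the uniform empirical process, convergence of a weighted functional whenever its Gaussian counterpart is finite was proved in \cite{CCHM} for suprema with weights monotone near the endpoints, and in \cite{CHS} for integrals. Gumbel limits for the standardized empirical process go back to \cite{Ei,Ja}, and related limits occur in testing for mixtures \cite{BC,LPS}. We use the weighted approximation of \cite{CCHM} as our starting point. The statistic here, however, is nonlinear and contains estimated parameters, and the weight may grow almost as fast as $e^{\sqrt s}$, so that small estimation errors are strongly magnified.

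Section \ref{sec:2} recalls the statistic of \cite{LM} and exhibits an alternative against which it is inconsistent. Section \ref{sec:3} introduces the general statistics and states their null limits. Alternatives are treated in Section \ref{sec:4}. The proofs are collected in Appendix A, and explicit estimators of both parameters are given in Appendix B.

Throughout, $Y,Y_1,Y_2,\dots$ are independent standard L\'evy variables ($\mu=0$, $\lambda=1$), with distribution function $F_0$ and density $f_0$. We put
\[
L(s)=Ee^{-sY}=e^{-\sqrt{2s}},\qquad \rho(s)=\min(s,1)^{1/4}e^{-\sqrt s},\qquad s>0 .
\]
The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{On the Luki\'c--Milo\v sevi\'c test statistic}\label{sec:2}

Let $X_1,\dots,X_n$ be an i.i.d.\ sample. The null hypothesis $H_0$ states that $X_i=\mu+\lambda Y_i$ for some $\lambda>0$ and $\mu\in\Theta$. Here $\Theta$ is a single point if the location is known, and $\Theta=\mathbb R$ otherwise. Given estimators $\hat\mu\in\Theta$ and $\hat\lambda>0$, define, for integers $k\ge2$,
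\begin{equation}\label{D}
\hat L_n(s)=\frac1n\sum_{i=1}^n e^{-s(X_i-\hat\mu)/\hat\lambda},\qquad D_{n,k}(s)=\hat L_n(s/k^2)^k-\hat L_n(s).
\end{equation}
The statistics of \cite{LM} are
\[
J_{n,a}=\sup_{s>0}e^{-as}s^{3/2}|D_{n,2}(s)|,\qquad R_{n,a}=-\int_0^\infty e^{-as}s^{3/2}D_{n,2}(s)\,ds,
\]
with $\Theta=\{0\}$ and the maximum likelihood estimator $\hat\lambda_{ML}=n/\sum_iX_i^{-1}$. Theorem 1 of \cite{LM} states that, for $a\ge1$, $\sqrt nJ_{n,a}$ converges under $H_0$ to the supremum of the modulus of a centred Gaussian process.

Both statistics check only whether $(X_1+X_2)/4$ has the law of $X_1$. It is classical that one such identity does not force stability \cite[Sections VI.13 and XVII.3]{Fe}. As a result, the consistency asserted in \cite[Remark 1]{LM} does not hold against all the alternatives considered there.

\begin{prop}\label{semi}
Let $X=\sum_{j\in\mathbb Z}4^jP_j$, where the $P_j$ are independent Poisson variables with means $2^{-j}$. Then $X$ is positive, has a smooth density and finite negative moments of all orders, and does not have a L\'evy distribution. For samples from this law and all $a,x>0$,
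\[
\limsup_{n\to\infty}P(\sqrt nJ_{n,a}>x)<1,\qquad \limsup_{n\to\infty}P(\sqrt n|R_{n,a}|>x)<1 .
\]
\end{prop}

Two identities are enough, as was observed by P.~L\'evy (see \cite[Section VI.13]{Fe}). We need the following form of his result.

\begin{chara}\label{char}
Let $X$ be non-degenerate, and let $\mathcal L(s)=Ee^{-sX}$ be finite for all $s>0$. Then $\mathcal L(s/k^2)^k=\mathcal L(s)$ for $k=2,3$ and all $s>0$ if and only if $X$ has a L\'evy distribution with location $0$.
\end{chara}

\section{General classes of goodness-of-fit tests}\label{sec:3}

Let $\mathcal M$ be any non-empty family of Borel measures on $(0,\infty)$ such that $\sup_{m\in\mathcal M}m(I)<\infty$ for every compact interval $I\subset(0,\infty)$. Put
\[
\|g\|=\sup_{m\in\mathcal M}\int|g|\,dm\in[0,\infty].
\]
There are two main examples.
\begin{itemize}
\item The weighted supremum $\|g\|=\sup_{s>0}w(s)|g(s)|$, where $w\ge0$ is any function bounded on compact subsets of $(0,\infty)$. Take for $\mathcal M$ the point masses $w(s)\delta_s$.
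\item The norm of $L^p(m)$, $1\le p<\infty$, where $m$ is any measure finite on compact subsets of $(0,\infty)$. This follows by duality.
\end{itemize}
For a non-empty finite set $\mathcal K\subset\{2,3,\dots\}$ we consider
\begin{equation}\label{T}
T_n=\max_{k\in\mathcal K}\|D_{n,k}\| ,
\end{equation}
and we reject $H_0$ for large values, including $+\infty$. With equivariant estimators, the null distribution of $T_n$ is free of $\mu$ and $\lambda$. We assume that under $H_0$
\begin{itemize}
\item[(A1)] $\hat\lambda/\lambda-1=o_P(1/\log n)$;
\item[(A2)] $\sqrt n(\hat\mu-\mu)/\lambda=n^{-1/2}\sum_{i=1}^n\ell(Y_i)+o_P(1)$, where $E\ell(Y)=0$ and $E\ell(Y)^2<\infty$.
\end{itemize}
Known location is the case $\ell=0$. Condition (A1) holds for every $\sqrt n$-consistent estimator, including the maximum likelihood and median-based estimators of \cite{LM}. For unknown location, see Appendix B.

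Define
\begin{equation}\label{psi}
\psi_{k,s}(y)=kL(s/k^2)^{k-1}e^{-sy/k^2}-e^{-sy}-\Big(1-\frac1k\Big)sL(s)\ell(y).
\end{equation}
Let $\xi_k$, $k\in\mathcal K$, be jointly Gaussian centred processes with continuous paths and
\[
E\xi_k(s)\xi_{k'}(t)=\Cov\big(\psi_{k,s}(Y),\psi_{k',t}(Y)\big).
\]
The following is our main result.

\begin{theorem}\label{main}
Assume $H_0$, (A1) and (A2). For every $\mathcal M$ and every $\mathcal K$,
\[
\sqrt n\,T_n\overset{D}{\to}T:=\max_{k\in\mathcal K}\|\xi_k\|\qquad\text{in }[0,\infty].
\]
The variable $T$ is either almost surely finite or almost surely infinite.
\end{theorem}

Thus $\sqrt nT_n$ has a proper limit if $T$ is finite, and tends to infinity in probability otherwise. To tell the two cases apart, cover $(0,\infty)$ by the blocks
\[
I_j=[e^{j-1},e^j]\quad(j\le0),\qquad I_j=[j^4,(j+1)^4]\quad(j\ge1).
\]

\begin{theorem}\label{crit}
For the weighted supremum, put $v_j=\sup_{s\in I_j}w(s)\rho(s)$. Then $T<\infty$ almost surely if and only if
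\begin{equation}\label{series}
\sum_{j\in\mathbb Z}\exp(-c/v_j^2)<\infty\quad\text{for some }c>0,
\end{equation}
where terms with $v_j=0$ are zero. For the norm of $L^p(m)$, $T<\infty$ almost surely if and only if $\int\rho^p\,dm<\infty$.
\end{theorem}

The weight $e^{-as}s^b$ satisfies \eqref{series} exactly when $a\ge0$ and $b>-1/4$. Theorem 1 of \cite{LM} is the case $\mathcal K=\{2\}$, $b=3/2$, $a\ge1$, $\ell=0$, $\hat\lambda=\hat\lambda_{ML}$, written there in the variable $t=e^{-s}$ (some signs in the covariance displayed there are misprinted). Much larger weights are allowed. If
\[
w(s)=\frac{1}{s^{1/4}(\log\log(1/s))^{\beta_0}}\ \text{ near }0,\qquad w(s)=\frac{e^{\sqrt s}}{(\log s)^{\beta_1}}\ \text{ near }\infty,
\]
then \eqref{series} holds exactly when $\beta_0\ge1/2$ and $\beta_1\ge1/2$.

The order of the error in (A1) cannot be relaxed to $O_P(1/\log n)$.

\begin{prop}\label{sharp}
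Let $\Theta=\{0\}$, $\mathcal K=\{2\}$ and $w(s)=e^{\sqrt s}/\sqrt{\log(e+s)}$, so that $T<\infty$ almost surely. For every $x>0$ there is $\beta>0$ such that the estimator $\hat\lambda=(1-\beta/\log n)^{-2}\hat\lambda_{ML}$ gives $P(\sqrt nT_n>x)\to1$ under $H_0$.
\end{prop}

A natural way to avoid a tuning parameter is to standardize. Let $\sigma_k^2(s)$ be the variance of $\psi_{k,s}(Y)$ computed with $\ell=0$. For example,
\[
\sigma_2^2(s)=e^{-2\sqrt s}-4e^{-(1+\sqrt5)\sqrt{s/2}}+4e^{-(1+\sqrt2)\sqrt s}-e^{-2\sqrt{2s}} .
\]
We shall see that $\sigma_k/\rho$ is bounded away from $0$ and $\infty$, so the weight $1/\sigma_k$ violates \eqref{series}. The next theorem gives the limit in this case. It does not depend on the estimators, or on whether the location is known.

\begin{theorem}\label{gumbel}
Assume $H_0$, (A1) and (A2), and let $S_{n,k}=\sqrt n\sup_{s>0}|D_{n,k}(s)|/\sigma_k(s)$. For every real $x$,
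\[
P\big(S_{n,k}^2-2\log\log n\le x\big)\to\exp\Big(-\frac{2\sqrt{\omega_k}}{\pi}\,e^{-x/2}\Big),
\]
where
\[
\omega_k=\frac{(k^2-1)^2}{8(k^2+1)^{3/2}\big(2\sqrt{k^2+1}-\sqrt2(k+1)\big)}-\frac18 .
\]
In particular, $\omega_2=(40+27\sqrt{10})/400$.
\end{theorem}

\section{Behaviour under alternatives}\label{sec:4}

We first consider contiguous alternatives. Let $X_i=\mu+\lambda Y_{n,i}$, where $Y_{n,1},\dots,Y_{n,n}$ are i.i.d.\ with a density $g_n$ such that, for some measurable $h$,
\begin{equation}\label{qmd}
\int_{\mathbb R}\Big(\sqrt n\big(\sqrt{g_n}-\sqrt{f_0}\big)-\tfrac12h\sqrt{f_0}\Big)^2dy\to0 .
\end{equation}

\begin{theorem}\label{contig}
Suppose that the estimators satisfy (A1) and (A2) under $H_0$. Under \eqref{qmd},
\[
\sqrt n\,T_n\overset{D}{\to}\max_{k\in\mathcal K}\|\xi_k+\Delta_k\|\quad\text{in }[0,\infty],\qquad\text{where }\ \Delta_k(s)=E\big(\psi_{k,s}(Y)h(Y)\big).
\]
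\end{theorem}

For fixed alternatives we need no condition on moments or support.

\begin{theorem}\label{consist}
Let $\{2,3\}\subset\mathcal K$, and suppose that $\|g\|>0$ for every continuous $g\not\equiv0$. Let the sample come from a non-degenerate law on $\mathbb R$ that does not satisfy $H_0$, and suppose that $\hat\mu$ and $\log\hat\lambda$ are $O_P(1)$ under this law. Then $1/T_n=O_P(1)$.
\end{theorem}

\begin{rem}
Use the estimators of Appendix B and $\mathcal K=\{2,3\}$. By Theorems \ref{main}, \ref{crit} and \ref{consist}, every positive weight satisfying \eqref{series} gives a location- and scale-invariant test that is consistent against all continuous alternatives. By Theorems \ref{gumbel} and \ref{consist}, the same is true of the test that rejects when $S_{n,2}$ or $S_{n,3}$ exceeds its asymptotic critical value at level $\alpha/2$.
\end{rem}

\section{Concluding remarks}

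The limit theorem of \cite{LM} holds for all locally bounded weights, with unknown location, and with a wide class of scale estimators. The weights that give a proper limit are characterized by \eqref{series}. Using $k=3$ together with $k=2$ removes the inconsistency of the original tests.

Our results are asymptotic, and we have not carried out a power study. Convergence in Theorem \ref{gumbel} is likely to be slow, so simulated critical values should be preferred in practice. The choice of the weight and of the location estimator for a given class of alternatives remains to be studied, and Theorem \ref{contig} provides a basis for it.

\section*{Appendix A -- Proofs}

Write $\uu=\min(u,1-u)$ and $\phi(t)=\min(t,1/t)^{1/8}$. Let $\alpha_n$ be the uniform empirical process of $F_0(Y_1),\dots,F_0(Y_n)$. We use the following known results.

\begin{itemize}
\item[(F1)] On a suitable probability space there are Brownian bridges $B_n$ such that, for $0\le\nu<1/4$,
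\[
\sup_{1/n\le u\le1-1/n}n^\nu|\alpha_n(u)-B_n(u)|/\uu^{1/2-\nu}=O_P(1)
\]
\cite{CCHM}. By Daniels' theorem, $\sup_{0<u<1}|\alpha_n(u)|/\uu=O_P(\sqrt n)$ \cite[Chapter 9]{SW}.
\item[(F2)] A measurable $[0,\infty]$-valued seminorm of a centred Gaussian process is a.s.\ finite or a.s.\ infinite, and in the first case it is integrable (Fernique). If $S$ is the finite supremum of the modulus of a separable centred Gaussian process with variances at most $v$, then $P(\pm(S-ES)>x)\le e^{-x^2/(2v)}$ (Gaussian concentration). If $N$ centred jointly Gaussian variables have mutual $L^2$-distances at least $\varepsilon$, their expected maximum is at least $c\varepsilon\sqrt{\log N}$ (Sudakov). A continuous centred Gaussian process on a unit interval, with variances at most $1$ and $L^2$-Lipschitz constant at most $2$, has $ES\le C$ (Dudley). See \cite{Bo,LT}.
\item[(F3)] Let $U$ be a continuous stationary centred Gaussian process with unit variance, whose correlation at lag $\tau$ is $1-\omega\tau^2/2+o(\tau^2)$ as $\tau\to0$, with $\omega>0$, and is $o(1/\log\tau)$ as $\tau\to\infty$. If $\tau\to\infty$ and $\tau\sqrt\omega\,e^{-u^2/2}/\pi\to z\in(0,\infty)$, then $P(\max_{[0,\tau]}|U|\le u)\to e^{-z}$ \cite[Chapters 8 and 11]{LLR}.
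\end{itemize}

We work on the space of (F1) and fix $k$, which we drop from the notation. Define
\begin{gather*}
\Lambda g(s)=\int_0^\infty se^{-sx}g(F_0(x))\,dx,\qquad Ag(s)=kL(s/k^2)^{k-1}g(s/k^2)-g(s),\\
b(s)=(1-1/k)sL(s).
\end{gather*}
If $L_n(s)=n^{-1}\sum_ie^{-sY_i}$, integration by parts gives $\sqrt n(L_n-L)=\Lambda\alpha_n$. For a Brownian bridge $B$ and $g\in L^2(F_0)$, put $\BB(g)=\int_0^1g(F_0^{-1}(u))\,dB(u)$. Then $\BB(e^{-s\,\cdot})=\Lambda B(s)$, so we may take
\[
\xi=A\Lambda B-b\,\BB(\ell)
\]
for all $k$ simultaneously. The same objects built from $B_n$ are denoted by $\BB_n$ and $\xi^{(n)}$. For $g\in L^2(F_0)$,
\begin{equation}\label{clt}
n^{-1/2}\sum_{i=1}^n\big(g(Y_i)-Eg(Y)\big)-\BB_n(g)\overset{P}{\to}0 .
\end{equation}
Indeed, this holds for step functions by (F1), and both terms have second moment at most $Eg(Y)^2$. Note also that
\begin{equation}\label{Aform}
\frac{Ag}{\rho}(s)=a_k(s)\frac g\rho(s/k^2)-\frac g\rho(s),\qquad
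a_k(s)=k\Big(\frac{\min(s/k^2,1)}{\min(s,1)}\Big)^{1/4}e^{-(\sqrt2-1)(1-1/k)\sqrt s}.
\end{equation}
The functions $a_k$ and $b/\rho$ are bounded, are Lipschitz in $\log s$, and vanish at infinity. Moreover, $b(s)/\rho(s)\le C\min(s,1)^{3/4}$.

Let $\mathcal F_n$ be generated by $B_n(u)$, $1/n\le u\le1-1/n$, and let $\bar B_n=E(B_n|\mathcal F_n)$. This process equals $B_n$ on $[1/n,1-1/n]$, is linear on the two remaining intervals, and vanishes at $0$ and $1$. By Brownian scaling, $\sup|B_n-\bar B_n|=O_P(n^{-1/2})$. Since $|\Lambda g|\le\sup|g|$,
\begin{equation}\label{barclose}
\sup_{s>0}|A\Lambda B_n(s)-A\Lambda\bar B_n(s)|=O_P(n^{-1/2}).
\end{equation}
Uniformly in $0<u<1$,
\begin{equation}\label{coup}
|\alpha_n(u)-\bar B_n(u)|\le O_P(1)\sqrt{\uu}\,\phi(n\uu),\qquad |\alpha_n(u)|\le O_P(\sqrt{\log\log n})\sqrt{\uu}.
\end{equation}
For $\uu\ge1/n$, the first bound is (F1) with $\nu=1/8$. For $\uu<1/n$, both $\alpha_n(u)$ and $\bar B_n(u)$ are $O_P(1)\sqrt n\,\uu$, and $\sqrt n\,\uu\le\sqrt{\uu}\,\phi(n\uu)$. The second bound follows from the first and the law of the iterated logarithm for the bridge at $0$ and $1$.

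Our first lemma transfers such bounds to Laplace transforms.

\begin{lemma}\label{kernel}
Let $g$ be measurable on $(0,1)$, and put $\tilde g=\Lambda g/\rho$.
\begin{itemize}
\item[(a)] If $|g(u)|\le\sqrt{\uu}$, then $|\tilde g(s)|\le C(1+s)^{1/8}$ and, for $s\ne1$, $|s\tilde g'(s)|\le C(1+s)^{3/8}$.
\item[(b)] If $|g(u)|\le\sqrt{\uu}\,\phi(n\uu)$ with $n\ge3$, then $|\tilde g(s)|\le C\{\phi(n\sqrt s)+(\log n)^{-1/4}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s\le1$, and recall that $1-F_0(x)\le x^{-1/2}$. In case (a), both $|\Lambda g(s)|$ and $|s(\Lambda g)'(s)|$ are at most
\[
\int_0^\infty s(1+sx)e^{-sx}x^{-1/4}dx=Cs^{1/4},
\]
and $|s\rho'/\rho|\le1$. In case (b), $|g(F_0(x))|\le n^{\pm1/8}x^{-1/4\mp1/16}$ for both choices of sign. Hence $|\Lambda g(s)|\le Cs^{1/4}(n\sqrt s)^{\pm1/8}$. This proves both claims for $s\le1$.

Let $s\ge1$. Put $r=\sqrt s$, $y=1/(2x)$ and $z=(r-y)/\sqrt y$. Then $F_0(x)=Q(y):=\int_y^\infty(\pi t)^{-1/2}e^{-t}dt$, and
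\[
\tilde g(s)=\int_0^\infty\kappa(r,y)\,e^{y/2}g(Q(y))\,dy,\qquad \kappa(r,y)=\frac{r^2}{2y^2}e^{-z^2/2},\qquad s\frac{\partial\kappa}{\partial s}=\Big(1-\frac{rz}{2\sqrt y}\Big)\kappa .
\]
If $y<r/2$, then $z^2\ge r/(4y)$. If $y>2r$, then $z^2\ge y/(4r)$. Therefore $\max(r/y,y/r)\le2+4z^2$, and in particular $\kappa\le C$. Also, $z$ is decreasing in $y$ and $|dz/dy|\ge1/(2\sqrt y)$. Changing the variable to $z$, we obtain for each fixed real $q$
\[
\int_0^\infty\kappa(r,y)(1+|z|)y^q\,dy\le Cr^{q+1/2}.
\]
Since $e^{y/2}\sqrt{Q(y)}\le y^{-1/4}$, the choices $q=-1/4$ and $q=-3/4$ give $|\tilde g(s)|\le Cr^{1/4}$ and $|s\tilde g'(s)|\le Cr^{3/4}$. This is (a).

For (b), let $Q(y_n)=1/n$, so that $y_n\sim\log n$. The function $e^yQ(y)=\int_0^\infty(\pi(y+t))^{-1/2}e^{-t}dt$ is decreasing. Hence $\phi(nQ(y))\le e^{-|y-y_n|/8}$, and the set $\{Q\le1/2\}$ contributes at most
\[
C\int_0^\infty y^{-1/4}e^{-|y-y_n|/8}dy\le C(\log n)^{-1/4}.
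\]
The set $\{Q>1/2\}$ is bounded and $|g|\le n^{-1/8}$, so this set contributes at most $Cn^{-1/8}$.
\end{proof}

The next lemma approximates the estimated process on the whole half-line.

\begin{lemma}\label{approx}
Assume $H_0$, (A1) and (A2). Put $\gamma=\lambda/\hat\lambda$, $M_n=\sqrt n(\hat\mu-\mu)/\lambda$, $s_n=(8k\log n)^2$ and $\theta_n(s)=1\{s\le s_n\}\rho(\gamma s)/\rho(s)$. Uniformly in $s>0$,
\begin{equation}\label{key}
\sqrt nD_{n,k}(s)=\theta_n(s)\big\{A\Lambda\bar B_n(s)-b(s)M_n\big\}+\rho(s)\,O_P\big(\phi(n\sqrt s)+(\log n)^{-1/5}\big).
\end{equation}
Moreover, $\theta_n(s)=1+o_P((1+\sqrt s)/\log n)$ uniformly in $s\le s_n$.
\end{lemma}

\begin{proof}
The last assertion follows from (A1), because $|\log(\rho(\gamma s)/\rho(s))|\le\frac14|\log\gamma|+|\sqrt\gamma-1|\sqrt s$.

Put $\delta=M_n/\sqrt n=O_P(n^{-1/2})$ and $G_n=\Lambda\alpha_n$. We have $(X_i-\hat\mu)/\hat\lambda=\gamma(Y_i-\delta)$. With $t=\gamma s$, it follows that
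\begin{equation}\label{split}
\sqrt nD_{n,k}(s)=e^{t\delta/k}\sqrt n\big\{L_n(t/k^2)^k-L(t)\big\}-e^{t\delta}G_n(t)+\sqrt n\big(e^{t\delta/k}-e^{t\delta}\big)L(t).
\end{equation}

Suppose first that $s\le s_n$. With probability tending to one, $t\le2s_n$. Uniformly in this range, $e^{t\delta}=1+O_P(n^{-1/2}\log^2n)$, and $G_n/\rho=O_P(\log n)$ by \eqref{coup} and Lemma \ref{kernel}(a). Insert $L_n=L+n^{-1/2}G_n$ in \eqref{split} and expand the $k$th power. We have $L(t/k^2)^k=L(t)$ and
\[
L(t/k^2)^{k-j}\rho(t/k^2)^j\le\rho(t),\qquad 1\le j\le k .
\]
So the terms of degree $j\ge2$ in $G_n$ are $\rho(t)O_P(n^{-1/2}\log^2n)$. The last term in \eqref{split} equals $-b(t)M_n(1+O_P(n^{-1/2}\log^2n))$. Therefore
\[
\sqrt nD_{n,k}(s)=\rho(\gamma s)\big\{H_n(\gamma s)+O_P(n^{-1/2}\log^3n)\big\},\qquad H_n=(AG_n-bM_n)/\rho .
\]
By \eqref{Aform}, \eqref{coup} and Lemma \ref{kernel}(a), $H_n$ is Lipschitz in $\log t$ on $(0,2s_n]$, with constant $O_P((\log n)^{3/4}\sqrt{\log\log n})$. By (A1), $H_n(\gamma s)-H_n(s)=O_P((\log n)^{-1/5})$ uniformly in $s\le s_n$. Finally, \eqref{Aform}, \eqref{coup} and Lemma \ref{kernel}(b) allow us to replace $AG_n$ with $A\Lambda\bar B_n$, at the cost of the error in \eqref{key}.

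Now let $s>s_n$. Since $F_0(x)\le e^{-1/(2x)}$, we have $P(\min_iY_i\le1/(3\log n))\le n^{-1/2}$. With probability tending to one, all $\gamma(Y_i-\delta)$ therefore exceed $1/(4\log n)$. On this event,
\[
|D_{n,k}(s)|\le e^{-s/(4k\log n)}\le e^{-2\sqrt s}\le n^{-2}\rho(s)\qquad\text{for all }s>s_n. \qedhere
\]
\end{proof}

We next describe the Gaussian process at both ends of the half-line. Put $Z=\xi/\rho$ and
\[
K(\tau)=\sqrt2\Big(\sqrt{e^{\tau/2}+k^2e^{-\tau/2}}+\sqrt{k^2e^{\tau/2}+e^{-\tau/2}}-(k+1)\sqrt{e^{\tau/2}+e^{-\tau/2}}\Big).
\]
Elementary calculation gives
\begin{equation}\label{Kprop}
K(0)=2\sqrt{2(k^2+1)}-2(k+1)>0,\qquad -K''(0)/K(0)=\omega_k,\qquad K(\tau)=O(e^{-3|\tau|/4}).
\end{equation}

\begin{lemma}\label{gauss}
\begin{itemize}
\item[(a)] There are a continuous stationary centred Gaussian process $U$ with covariance $K$, and a square integrable random variable $\eta$, such that $|Z(s)-U(\log s)|\le\eta s^{1/8}$ for all $s\le1$.
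\item[(b)] $\sup_jE\sup_{I_j}|Z|<\infty$. The function $\Var Z(s)$ is bounded, tends to $K(0)$ as $s\to0$, and tends to $1$ as $s\to\infty$.
\item[(c)] There are $c>0$ and $j_0$ such that $E(Z(s)-Z(t))^2\ge c$ whenever $s\in I_i$, $t\in I_j$, $ij>0$ and $\min(|i|,|j|,|i-j|)\ge j_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $B(u)=W(1-u)-(1-u)W(1)$, where $W$ is a Wiener process. Put
\[
G(s)=\int_0^\infty se^{-sx}W\big(\sqrt{2/(\pi x)}\big)dx,\qquad \epsilon(x)=B(F_0(x))-W\big(\sqrt{2/(\pi x)}\big).
\]
Since $0\le\sqrt{2/(\pi x)}-(1-F_0(x))\le\min(x^{-1/2},x^{-3/2})$, the $L^2$-norm of $\epsilon(x)$ is at most $C\min(x^{-1/4},x^{-1/2})$. By Minkowski's inequality, $\eta_0=\int_0^\infty x^{-5/8}|\epsilon(x)|dx$ is square integrable. From $(sx)^{5/8}e^{-sx}\le1$ we get
\[
|\Lambda B(s)-G(s)|\le\eta_0s^{3/8}.
\]
By Brownian scaling, $G(\varepsilon\,\cdot)$ has the law of $\varepsilon^{1/4}G$. Hence
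\[
EG(s)G(t)=\lim_{\varepsilon\to0}\varepsilon^{-1/2}\big\{L(\varepsilon(s+t))-L(\varepsilon s)L(\varepsilon t)\big\}=\sqrt2\big(\sqrt s+\sqrt t-\sqrt{s+t}\big).
\]
It follows that $U(\tau)=e^{-\tau/4}\{kG(e^\tau/k^2)-G(e^\tau)\}$ is stationary with covariance $K$. For $s\le1$ we have $1-L(s/k^2)^{k-1}\le\sqrt{2s}$, $b(s)\le s$ and $e^{\sqrt s}-1\le2\sqrt s$. Together with $|\Lambda B|\le\sup|B|$, these bounds give (a) with $\eta=C(\eta_0+\sup|B|+|\BB(\ell)|)$. Part (a), stationarity and \eqref{Kprop} imply the assertions of (b) and (c) that concern $s\le1$.

For $\tau\ge1$, put $e_\tau(y)=\exp(\tau^2-\tau^4y)$ and $V(\tau)=\BB(e_\tau)=\Lambda B(\tau^4)/\rho(\tau^4)$. Then $Ee_\tau(Y)=e^{-(\sqrt2-1)\tau^2}$ and $Ee_\tau(Y)e_{\tau'}(Y)=e^{-d}$, where
\[
d=\frac{(\tau-\tau')^2(\tau+\tau')^2}{\sqrt{2(\tau^4+\tau'^4)}+\tau^2+\tau'^2}\in\Big[\frac{(\tau-\tau')^2}3,\ (\tau-\tau')^2\Big].
\]
Consequently,
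\[
\Var V(\tau)\uparrow1,\qquad E(V(\tau)-V(\tau'))^2\le2(\tau-\tau')^2,\qquad EV(\tau)V(\tau')\le e^{-(\tau-\tau')^2/3}.
\]
By Dudley's bound, $E\sup|V|$ is uniformly bounded over unit intervals. For $\tau\ge\sqrt k$, \eqref{Aform} gives
\[
Z(\tau^4)=-V(\tau)+a_k(\tau^4)V(\tau/\sqrt k)-(b/\rho)(\tau^4)\,\BB(\ell),
\]
and the last two coefficients are bounded and tend to zero. This proves (b) and (c) for large $s$. The finitely many remaining blocks are covered by continuity and Fernique's theorem.
\end{proof}

The error in \eqref{key} is not small for $s$ of order $n^{-2}$. The last lemma shows that any seminorm which is finite on $\xi$ disregards this region.

\begin{lemma}\label{negl}
If $\|\xi\|<\infty$ a.s., then $\|\rho\|<\infty$ and $\|\rho(\cdot)\phi(n\sqrt{\cdot}\,)\|\to0$.
\end{lemma}

\begin{proof}
By (F2), $E\|\xi\|<\infty$, and by Tonelli's theorem $\big\|E|\xi|\big\|\le E\|\xi\|$. Lemma \ref{gauss}(b) gives $E|\xi(s)|\ge c\rho(s)$ outside a compact interval. Hence $\|\rho\|<\infty$.

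Choose $q>1$ such that $K(\tau)\ge K(0)/2$ for $|\tau|\le\log q$. We claim that $\|\rho1_{[t,qt]}\|\to0$ as $t\to0$. If not, there are $\varepsilon>0$, $t_j\to0$ and $m_j\in\mathcal M$ with $\int_{[t_j,qt_j]}\rho\,dm_j\ge\varepsilon$. The centred Gaussian variable
\[
\zeta_j=\int_{[t_j,qt_j]}\xi\,dm_j\Big/\int_{[t_j,qt_j]}\rho\,dm_j
\]
is an average of $Z(s)$ over $[t_j,qt_j]$, and $|\zeta_j|\le\|\xi\|/\varepsilon$. By Lemma \ref{gauss}(a), it is within $o(1)$ in $L^2$ of the same average of $U(\log s)$, whose variance is at least $K(0)/2$. Since $K$ vanishes at infinity, we can pass to a subsequence along which $E(\zeta_i-\zeta_j)^2\ge K(0)/2$ for all $i\ne j$. Sudakov's inequality gives $E\sup_j|\zeta_j|=\infty$. This contradicts $E\|\xi\|<\infty$ and proves the claim.

For any $x>1$,
\[
\|\rho(\cdot)\phi(n\sqrt{\cdot}\,)\|\le x^{-1/8}\|\rho\|+\big\|\rho1_{[(xn)^{-2},\,x^2n^{-2}]}\big\|.
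\]
The last interval is covered by a bounded number of intervals $[t,qt]$ with $t\to0$. Let $n\to\infty$ and then $x\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\|g\|_{(j)}=\|g1_{[1/j,j]}\|$. These seminorms are continuous under locally uniform convergence, and they increase to $\|g\|$. So $\|\cdot\|$ is lower semicontinuous on $C(0,\infty)$, hence measurable, and the dichotomy follows from (F2). We show that, for each $k$,
\begin{equation}\label{goal}
\arctan\|\sqrt nD_{n,k}\|-\arctan\|\xi^{(n)}\|\overset{P}{\to}0 .
\end{equation}
The same bridge $B_n$ serves for all $k$, so this implies the theorem.

By (A2) and \eqref{clt}, $M_n-\BB_n(\ell)\to0$ in probability. Then \eqref{key} and \eqref{barclose} show that $\sqrt nD_{n,k}-\xi^{(n)}\to0$ in probability, uniformly on compact intervals. For each $j$ we get
\[
\|\sqrt nD_{n,k}\|\ge\|\xi^{(n)}\|_{(j)}-o_P(1).
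\]
The law of $\xi^{(n)}$ does not depend on $n$. Letting $j\to\infty$, we see that the negative part of the difference in \eqref{goal} tends to zero in probability. This settles the case $\|\xi\|=\infty$ a.s.

Suppose that $\|\xi\|<\infty$ a.s., so that $\|\xi\|$ is integrable. For a fixed bridge $B$, the $\sigma$-fields generated by $B(u)$, $1/n\le u\le1-1/n$, increase to the $\sigma$-field generated by $B$. Martingale convergence for $B$, and equality in law of $B_n$ and $B$, give
\begin{equation}\label{mart}
E(\BB_n(\ell)|\mathcal F_n)-\BB_n(\ell)\overset{P}{\to}0,\qquad E\big(\|\xi^{(n)}\|\,\big|\,\mathcal F_n\big)-\|\xi^{(n)}\|\overset{P}{\to}0 .
\end{equation}
Put $\bar\xi^{(n)}=A\Lambda\bar B_n-b\,E(\BB_n(\ell)|\mathcal F_n)$. The Gaussian process $\xi^{(n)}-\bar\xi^{(n)}$ is symmetric and independent of $\mathcal F_n$. The inequality $2\|g\|\le\|g+g'\|+\|g-g'\|$ therefore yields
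\[
\|\bar\xi^{(n)}\|\le E\big(\|\xi^{(n)}\|\,\big|\,\mathcal F_n\big).
\]
Using \eqref{key}, the bound $b\le C\rho$, Lemma \ref{negl} and \eqref{mart}, we conclude that
\begin{align*}
\|\sqrt nD_{n,k}\|&\le(1+o_P(1))\|\bar\xi^{(n)}\|+o_P(1)\|\rho\|+O_P(1)\|\rho(\cdot)\phi(n\sqrt{\cdot}\,)\|\\
&\le\|\xi^{(n)}\|+o_P(1).
\end{align*}
This completes the proof of \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
It suffices to consider one $k$. By Lemma \ref{gauss}(b) and Gaussian concentration, $P(\sup_{I_j}|Z|>x)\le Ce^{-x^2/C}$ for all $j$ and $x>0$. If \eqref{series} holds, then $\sum_jP(v_j\sup_{I_j}|Z|>x)<\infty$ for large $x$. The Borel--Cantelli lemma gives $\|\xi\|<\infty$ a.s.

Conversely, let $\|\xi\|<\infty$ a.s., and let $\varepsilon>0$. Take any $N$ indices $j$ with $v_j>\varepsilon$, and choose $t_j\in I_j$ with $w(t_j)\rho(t_j)>\varepsilon$. At least $N/(2j_0)-1$ of these indices can be selected so that every pair satisfies the conditions of Lemma \ref{gauss}(c). Since $\varepsilon\max_j|Z(t_j)|\le\|\xi\|$ and $E\|\xi\|<\infty$, Sudakov's inequality gives $N\le C\exp(C/\varepsilon^2)$. For each integer $i\ge0$, the number of $j$ with $i\le v_j^{-2}<i+1$ is thus at most $Ce^{C(i+1)}$. Hence \eqref{series} holds for any $c>C$.

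For $L^p(m)$, necessity is contained in Lemma \ref{negl}. Sufficiency follows from $E\int|\xi|^pdm\le C\int\rho^pdm$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $D^{ML}_n$ denote $D_{n,2}$ computed with $\hat\lambda_{ML}$, and put $\gamma_0=(1-\beta/\log n)^2$. Then $D_{n,2}(t/\gamma_0)=D^{ML}_n(t)$. Consider the interval $\mathcal J_n=\{t:\frac14\log n\le\sqrt t\le\frac12\log n\}$. On it $\rho\ge n^{-1/2}$, so \eqref{key} and \eqref{barclose} give, uniformly,
\[
\sqrt nD_n^{ML}/\rho=(1+o_P(1))\,\xi^{(n)}/\rho+O_P(1).
\]
The interval $\mathcal J_n$ contains at least $c\sqrt{\log n}$ blocks. By Lemma \ref{gauss}, Sudakov's inequality and Gaussian concentration, there is $c_1>0$, independent of $\beta$, such that
\[
P\Big(\sup_{\mathcal J_n}\sqrt n|D_n^{ML}|/\rho\ge c_1\sqrt{\log\log n}\Big)\to1 .
\]
For $t\in\mathcal J_n$ we have $\sqrt{t/\gamma_0}-\sqrt t\ge\beta/4$. Hence $w(t/\gamma_0)\rho(t)\ge e^{\beta/4}/\sqrt{3\log\log n}$ for large $n$. With probability tending to one, $\sqrt nT_n\ge c_1e^{\beta/4}/\sqrt3$, and this exceeds $x$ when $\beta$ is large.
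\end{proof}

\begin{proof}[Proof of Theorem \ref{gumbel}]
The function $\sigma=\sigma_k$ is continuous. It is positive because $\psi_{k,s}$ with $\ell=0$ is a non-constant analytic function. We apply Lemma \ref{gauss} with $\ell=0$, that is, to the process $A\Lambda B$. It shows that $\sigma/\rho$ is bounded away from $0$ and $\infty$, and that $\sigma(s)/\rho(s)=\sqrt{K(0)}+O(s^{1/8})$ as $s\to0$. Put $\bar Z_n=A\Lambda\bar B_n/\sigma$. By \eqref{key}, uniformly in $s>0$,
\begin{equation}\label{std}
\frac{\sqrt nD_{n,k}(s)}{\sigma(s)}=\theta_n(s)\bar Z_n(s)+O_P\big(\phi(n\sqrt s)+(\log n)^{-1/5}+\min(s,1)^{3/4}\big).
\end{equation}

Let $p_n=\sqrt{\log n}$ and $\mathcal E_n=[n^{-2}e^{p_n},e^{-p_n}]$. On $\mathcal E_n$, the error in \eqref{std} is $O_P((\log n)^{-1/5})$, and $\theta_n=1+o_P(1/\log n)$. By \eqref{barclose}, we also have $\bar Z_n-A\Lambda B_n/\sigma=O_P(e^{-p_n/4})$ there. By Lemma \ref{gauss}(a), there are copies $U_n$ of $U$ such that
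\[
\sup_{\mathcal E_n}\frac{\sqrt n|D_{n,k}|}{\sigma}=\Big(1+o_P\Big(\frac1{\log n}\Big)\Big)\max_{s\in\mathcal E_n}\frac{|U_n(\log s)|}{\sqrt{K(0)}}+O_P\big((\log n)^{-1/5}\big).
\]
Here $\log s$ ranges over an interval of length $2\log n-2p_n$. Apply (F3) and \eqref{Kprop} with $u^2=2\log\log n+x$. Then $z=2\sqrt{\omega_k}\,e^{-x/2}/\pi$, so the square of the maximum, minus $2\log\log n$, has the stated limit. The maximum is $O_P(\sqrt{\log\log n})$, so the error terms change its square by $o_P(1)$.

It remains to show that the complement of $\mathcal E_n$ is negligible. The error in \eqref{std} is $O_P(1)$ everywhere, and $\theta_n=0$ for $s>s_n$. For $s\le n^{-2}$, Daniels' bound in (F1) gives $\Lambda\alpha_n(s)=O_P(\sqrt{ns})=O_P(\rho(s))$ uniformly. Then \eqref{Aform}, \eqref{coup} and Lemma \ref{kernel}(b) give $\sup_{s\le n^{-2}}|\bar Z_n(s)|=O_P(1)$.

The set $[n^{-2},s_n]\setminus\mathcal E_n$ meets $O(\sqrt{\log n})$ blocks. The process $\bar Z_n$ is a conditional expectation of $A\Lambda B_n/\sigma$. Its variances are therefore at most $1$, and $E\sup_{I_j}|\bar Z_n|\le C$ by Lemma \ref{gauss}(b). By Gaussian concentration, the probability that $|\bar Z_n|$ exceeds $C+\sqrt{(3/2)\log\log n}$ on one of these blocks is $O((\log n)^{1/2-3/4})$. Hence
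\[
\sup_{s\notin\mathcal E_n}\frac{\sqrt n|D_{n,k}(s)|}{\sigma(s)}\le(1+o_P(1))\sqrt{\tfrac32\log\log n}.
\]
With probability tending to one, this is smaller than the supremum over $\mathcal E_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{contig}]
By \cite[Lemma 3.10.11]{VW}, \eqref{qmd} implies that $Eh(Y)=0$ and $Eh(Y)^2<\infty$, and that under $H_0$ the log-likelihood ratio equals $n^{-1/2}\sum_ih(Y_i)-\frac12Eh(Y)^2+o_P(1)$. By \eqref{clt} and \eqref{goal}, it converges jointly with $\sqrt nT_n$, the limits being $\BB(h)-\frac12Eh(Y)^2$ and $T$. By Le Cam's third lemma \cite[Theorem 6.6]{vdV}, the limit law of $\sqrt nT_n$ under \eqref{qmd} is the law of $T$ under the measure with density $\exp(\BB(h)-\frac12Eh(Y)^2)$. By the Cameron--Martin formula, this change of measure shifts each $\xi_k(s)=\BB(\psi_{k,s})$ by $E\xi_k(s)\BB(h)=\Delta_k(s)$.
\end{proof}

\begin{proof}[Proof of Characterization \ref{char}]
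The L\'evy law with location $0$ satisfies both identities. Conversely, the identities say that the continuous function $s^{-1/2}\log\mathcal L(s)$ is invariant under multiplication of $s$ by $4$ and by $9$. The numbers $4^i9^j$, $i,j\in\mathbb Z$, are dense in $(0,\infty)$, so $\mathcal L(s)=e^{-\beta\sqrt s}$ for some real $\beta$. Convexity of $\log\mathcal L$ gives $\beta\ge0$, and $\beta\ne0$ since $X$ is non-degenerate. A Laplace transform that is finite on an open interval determines the law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consist}]
Let $\mathcal L(s)=Ee^{-sX_1}\in(0,\infty]$, and let $\mathcal L_n$ be its empirical version. Write $T_n(\mu,\lambda)$ for the statistic computed with fixed values of the parameters. It suffices to prove that, for every compact $\mathcal C\subset\Theta\times(0,\infty)$, almost surely
\[
\liminf_{n\to\infty}\ \inf_{(\mu,\lambda)\in\mathcal C}T_n(\mu,\lambda)>0 .
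\]
Fix an outcome for which the countably many laws of large numbers used below hold. Suppose that, along a subsequence, $(\mu_n,\lambda_n)\to(\mu,\lambda)\in\mathcal C$ and $T_n(\mu_n,\lambda_n)\to0$. The corresponding transform in \eqref{D} is $\hat L_n(s)=e^{s\mu_n/\lambda_n}\mathcal L_n(s/\lambda_n)$.

Suppose first that $\mathcal L(s_0)=\infty$ for some $s_0>0$. Then $n^{-1}\sum_ie^{-s_0X_i}1\{X_i<0\}\to\infty$, and this average is a lower bound for $\mathcal L_n$ on $[s_0,\infty)$. So $\hat L_n\to\infty$ uniformly on $I=[2\lambda s_0,3\lambda s_0]$. By Jensen's inequality, $\hat L_n(s/4)^2\le\hat L_n(s)^{1/2}$, whence $\inf_I|D_{n,2}|\to\infty$. Since $\|1_I\|>0$, this is a contradiction.

Otherwise $\mathcal L$ is finite on $(0,\infty)$. The convex functions $\mathcal L_n$ converge to it at rational points, and hence locally uniformly. Thus $\hat L_n$ converges locally uniformly to the Laplace transform $\tilde{\mathcal L}$ of $(X_1-\mu)/\lambda$. By lower semicontinuity, $\|\tilde{\mathcal L}(\cdot/k^2)^k-\tilde{\mathcal L}\|=0$ for $k=2,3$, so both differences vanish identically. By Characterization \ref{char}, $X_1$ has a L\'evy distribution with location $\mu\in\Theta$. This contradicts the assumption that $H_0$ fails.
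\end{proof}

\begin{proof}[Proof of Proposition \ref{semi}]
The series converges a.s., since $\sum_{j\ge0}P(P_j>0)<\infty$ and $E\sum_{j<0}4^jP_j<\infty$. Its Laplace transform is $\mathcal L=e^{-g}$, where
\[
g(s)=\sum_{j\in\mathbb Z}2^{-j}\big(1-e^{-4^js}\big).
\]
Shifting the index gives $g(s/4)=g(s)/2$. Hence $\mathcal L(s/4)^2=\mathcal L(s)$ and $g(s)\ge c\sqrt s$. It follows that $X>0$ a.s.\ and that $EX^{-p}=\Gamma(p)^{-1}\int_0^\infty s^{p-1}\mathcal L(s)ds<\infty$ for all $p>0$. Keeping only the index $j$ with $1/4<4^j|t|\le1$, we get $|Ee^{itX}|\le\exp(-c\sqrt{|t|})$, so $X$ has a smooth density. Its L\'evy measure is purely atomic, whereas that of a L\'evy distribution has a density.

Let $F$ be the distribution function of $X$, let $F_n$ and $\mathcal L_n$ be the empirical versions of $F$ and $\mathcal L$, and put $d_n=\sup|F_n-F|$. Integration by parts gives $|\mathcal L_n-\mathcal L|\le d_n$. So $|D_{n,2}(s)|\le3d_n$ for all $s$, whatever the value of $\hat\lambda$. Thus $J_{n,a}$ and $|R_{n,a}|$ are at most $Cd_n$, with $C$ depending on $a$. The limit of $\sqrt nd_n$ is Kolmogorov's distribution, which gives positive mass to every interval $(0,\varepsilon)$. The claim follows.
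\end{proof}

\section*{Appendix B -- Quantile-based estimators}

Fix $0<p_1<p_2<1$. Let $x_i=F_0^{-1}(p_i)$, and let $\hat x_i=X_{(\lceil np_i\rceil)}$ be the corresponding sample quantiles. The estimators
\[
\hat\lambda=\frac{\hat x_2-\hat x_1}{x_2-x_1},\qquad\hat\mu=\frac{x_2\hat x_1-x_1\hat x_2}{x_2-x_1}
\]
are equivariant under changes of location and scale. By the linear representation of sample quantiles \cite[Corollary 21.5]{vdV}, they satisfy (A1) and (A2), with
\[
\ell(y)=\frac1{x_2-x_1}\Big(x_2\,\frac{p_1-1\{y\le x_1\}}{f_0(x_1)}-x_1\,\frac{p_2-1\{y\le x_2\}}{f_0(x_2)}\Big).
\]
For a continuous distribution function $F$, the sets $\{F=p_1\}$ and $\{F=p_2\}$ are disjoint compact intervals, and the distance from $\hat x_i$ to $\{F=p_i\}$ tends to zero a.s. Hence $\hat\mu$ and $\log\hat\lambda$ are $O_P(1)$, as required in Theorem \ref{consist}.

\end{document}
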